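\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Mer}{\mathcal{M}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\gelu}{\mathrm{gelu}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\tr}{^{\mathsf{T}}}
\newcommand{\defeq}{\stackrel{\mathrm{def}}{=}}

\begin{document}
\title{A Binomial Time--Memory Lower Bound for Exact Gradients of GELU Networks via Functional Transcendence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Binomial Lower Bound for Exact Gradients of GELU Networks}
\institute{}
\maketitle

\begin{abstract}
We prove a lower bound on the time and memory needed for exact gradients.
It holds for all programs over the reals built from the elementary functions and the Gaussian distribution function $\Phi$, whether or not they follow the chain rule.
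The functions to be differentiated are residual GELU networks of depth $L$, with $d$ inputs, at least $2d$ neurons per layer, and weights in general position.
Suppose that a gradient program has $sd$ real registers and evaluates $\Phi$ at most $k$ times as often as the network does.
We show that either $ks>d/9$, which is the range of forward mode up to a constant factor, or $L\le d^7\binom{s+k-1}{k-1}$.
Griewank's checkpointing reaches depth $\binom{s+k-4}{k-1}$, so outside that range it is optimal up to a factor in the depth that is polynomial in $d$.
In particular, for every fixed $s$ there are explicit networks, taking $N$ operations and $O(d)$ registers, whose gradients need $N^{1+1/(s+9)}$ operations on $sd$ registers, although the whole input fits in memory.
The proof is semantic. By a theorem of Ax--Schanuel type, a correct program stays correct when the interpretation of $\Phi$ is deformed independently at every neuron.
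\end{abstract}

\section{Introduction}
Automatic differentiation (AD) turns a program for a function into a program for its derivative.
Reverse mode finds a whole gradient in a constant multiple of the original running time~\cite{baur-strassen}, but it stores a record of the entire computation.
Forward mode needs only a constant multiple of the original memory, but it makes one sweep for each input.
Between the two lies \emph{checkpointing}, which stores a few states and recomputes the others~\cite{griewank92}.

This paper asks whether some other method could do substantially better.
We show that, for exact gradients of a standard family of neural networks, no program over the usual basic operations can.

\subsubsection{Code reuse and long computations.}
Huot, Staton and V\'ak\'ar~\cite{hsv} study AD for a higher order language of smooth functions, in which a few combinators describe a very deep network.
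Such a program can have a small input and a small state, and yet run for a long time.
Our example is the composite of $L$ residual layers
\begin{equation}\label{eqn:network}
 u_0=x,\qquad z_t=A_tu_{t-1}+b_t,\qquad u_t=u_{t-1}+V_t\,\gelu(z_t)\qquad(1\le t\le L),
\end{equation}
with result $f(x)=\sum_i u_{L,i}$.
Here $u_t\in\RR^d$ and $z_t\in\RR^w$.
The activation $\gelu(z)\defeq z\,\Phi(z)$ acts coordinatewise, where $\Phi$ is the standard Gaussian distribution function~\cite{gelu}.
Apart from normalization, these are the feed-forward blocks of many transformers.

Evaluating $f$ takes $Lw$ calls of $\Phi$.
Suppose that for $\nabla f$ we may make $k$ times as many calls, and use $sd$ registers.
Forward mode succeeds once $ks$ is a large enough multiple of $d$.
Griewank's binomial checkpointing succeeds when $L\le\binom{s+k-4}{k-1}$.
Our main theorem is a converse.
Let $w\ge2d$ and let the weights be in general position.
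If a program over the elementary functions and $\Phi$ computes $\nabla f$ exactly within these resources, even on one small open set, then
\begin{equation}\label{eqn:main}
 ks>d/9\qquad\text{or}\qquad L\le d^7\binom{s+k-1}{k-1}.
\end{equation}

\subsubsection{From schedules to arbitrary programs.}
Binomial checkpointing is known to be optimal among \emph{schedules}, which store, restore and advance whole states~\cite{grimm,revolve}.
A program has more freedom.
It can keep mixtures of several states in its registers, and it can exploit identities between the basic operations.
This freedom matters.
A network $u_t=\varsigma(W_tu_{t-1})$ with the sigmoid $\varsigma$ and invertible $W_t$ can be run backwards using logarithms, so in exact arithmetic it needs no checkpoints at all.

We start from an observation in~\cite{hsv}: an interpretation of the basic operations determines an interpretation of every program, and AD is one such reinterpretation.
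We apply a different reinterpretation to the \emph{gradient program}.
At each neuron $\nu$ we replace $\Phi$ by $\Phi+\xi_\nu$, for a new variable $\xi_\nu$.
The difficulty is that the program may owe its correctness to some identity that this change destroys.
We prove that this cannot happen.

After the deformation, the program must learn $Lw$ independent numbers, and it can learn $\xi_\nu$ only at a step that also determines the argument of neuron $\nu$.
Differentiating with respect to the $\xi_\nu$ then turns questions about memory into questions about rank.
One rank argument shows that skipping part of the network uses up $d$ registers.
A second shows that the program must visit the network in reverse order.
Together they extract a checkpointing schedule from the program.

\subsubsection{Related work and context.}
Binomial checkpointing is due to Griewank~\cite{griewank92}.
The closest earlier results are the optimality proofs for schedules by Grimm, Pottier and Rostaing-Schmidt~\cite{grimm} and by Griewank and Walther~\cite{revolve}; our Lemma~\ref{lem:words} uses the same recurrence.
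Siskind and Pearlmutter~\cite{siskind} automate checkpointing for higher order programs, and it is widely used in deep learning~\cite{chen,gruslys}.
Reversible networks~\cite{revnet} avoid it by changing the function.
The running time of reverse AD for functional languages is analysed in~\cite{brunel,smeding}.

The classical time--space lower bounds for general programs~\cite{borodin-cook,abrahamson} count accesses to a long input.
They say nothing once the input and output fit in memory, as they do here.
Pebbling bounds do apply in that situation, but general programs can beat them~\cite{cook-mertz}.
Kaltofen~\cite{kaltofen} asked whether transposition of a linear algorithm can preserve both time and space; see also~\cite{tellegen,giorgi}.
His question concerns field operations alone, and our theorem does not settle it.

We borrow two techniques.
Reading a pebbling strategy off an arbitrary execution is a standard idea in the random oracle model~\cite{dwork,alwen}.
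We replace the oracle by the fixed function $\Phi$, and information by rank, as in Abelson's bounds for smooth communication~\cite{abelson}.
The independence lemma that makes this possible follows the method of Ax~\cite{ax} and Rosenlicht~\cite{rosenlicht}.
Related results for error functions and other special functions appear in~\cite{singer,bcfn}, and we claim no novelty for the method of that lemma.

\subsubsection{Summary of contributions.}
All results concern exact computation in the model of \S\ref{sec:model}.
\begin{itemize}
\item We show that identities between elementary functions and $\Phi$ survive independent deformations of the calls of $\Phi$ (Th.~\ref{thm:deform}).
\item We deduce what a gradient program for~\eqref{eqn:network} must remember, and in what order it must work (\S\ref{sec:rank}).
\item We prove~\eqref{eqn:main} for $w\ge 2d$ and weights in general position (Th.~\ref{thm:main}).
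\item We give explicit networks on which a constant overhead in memory forces a polynomial overhead in time (Cor.~\ref{cor:poly}).
\item We show that Griewank's logarithmic overheads have the optimal leading constant, when $9\log_2^2L\le d\le L^{o(1)}$ (Cor.~\ref{cor:log}).
\end{itemize}

\section{A simple model of time and memory}\label{sec:model}
\subsubsection{Programs.}
An analytic function is \emph{elementary} if, near each point, it is the last member of a finite sequence of holomorphic functions of the following kind.
The sequence starts with the coordinates.
Each later member is the exponential or a logarithm of an earlier member, or a simple root of a polynomial whose coefficients are complex polynomials in earlier members.
This includes constants, arithmetic, radicals, trigonometric functions and the sigmoid.
A map is elementary if its components are.
We charge nothing for elementary maps, not even for their scratch space.

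\begin{definition}\label{def:program}
A \emph{program with $S\ge d$ registers and $T$ calls} on an open set $U\subseteq\RR^d$ consists of analytic maps $y_0,\dots,y_T:U\to\RR^S$ and $a_1,\dots,a_T:U\to\RR$, and elementary maps $G_\tau$ and $E_\tau$, such that $y_0=G_0(x)$ and, for $1\le\tau\le T$,
\[
 E_\tau(x,y_{\tau-1},a_\tau,\Phi(a_\tau))=0,\qquad
 y_\tau=G_\tau(x,y_{\tau-1},a_\tau,\Phi(a_\tau)).
\]
We require $a_\tau$ to be a simple zero of the scalar function $a\mapsto E_\tau(x,y_{\tau-1},a,\Phi(a))$.
The \emph{output} is the first $d$ coordinates of $y_T$.
\end{definition}

We call $y_\tau$ the \emph{state} at time $\tau$, and $a_\tau$ the \emph{argument} of call $\tau$.
An ordinary evaluation of $\Phi$, $\mathrm{erf}$ or $\gelu$ is one call, in which $E_\tau$ simply names the argument.
The general form also allows $\Phi^{-1}$, or a local inverse of $\gelu$, at the price of one call.
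The input can be read at any time for free.

\begin{definition}
An \emph{algorithm} with $S$ registers and $T$ calls is a countable family of programs with $S$ registers and at most $T$ calls.
It \emph{computes} a map $F$ on a set if, at each point $x$ of that set, some member is defined and has output $F(x)$.
\end{definition}

The members are to be thought of as execution paths.
The definition therefore covers branching on real numbers, unlimited integer memory, and random bits with any positive probability of success.

\begin{lemma}\label{lem:baire}
If an algorithm computes a continuous map on a nonempty open set, then one of its programs does so on a nonempty open set.
\end{lemma}
\begin{proof}
The set on which a program is correct is closed in its open domain, so it is a countable union of closed sets.
By Baire's theorem, one of these sets has an interior point.\qed
\end{proof}

\subsubsection{Networks.}
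From now on $f$ is the network~\eqref{eqn:network}, with $d\ge2$ and $w\ge2d$.
A \emph{neuron} is a pair $\nu=(t,i)$, and its argument is $z_\nu=z_{t,i}$.
Write $\varphi=\Phi'$, so that $\varphi(z)=e^{-z^2/2}/\sqrt{2\pi}$.
The chain rule gives $\nabla f=\lambda_0$, where $\lambda_L=(1,\dots,1)\tr$ and
\begin{equation}\label{eqn:adjoint}
 \lambda_{t-1}=J_t\tr\lambda_t,\quad J_t=\Id+V_tD_tA_t,\quad
 D_t=\diag\big(\Phi(z_t)+z_t\varphi(z_t)\big).
\end{equation}

\begin{definition}
The weights are in \emph{general position} if all minors of order at most $d$ of the $w\times w$ matrices $A_tV_t$ and $A_{t+1}V_t$ are nonzero.
\end{definition}

We assume this throughout.
It implies that any $d$ rows of $A_t$ are independent, and so are any $d$ columns of $V_t$.
The biases are arbitrary.

\begin{example}[Hilbert weights]\label{ex:hilbert}
Let $b_t=0$, $A_t=A$ and $V_t=A\tr$, where $A_{ij}=1/(i+j)$.
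All minors of $A$ are positive by Cauchy's determinant formula, so the Cauchy--Binet formula gives general position.
As the conditions are polynomial, almost all weights are in general position, whether or not the layers share them.
Multiplication by $A$ or $A\tr$ is a convolution.
So for $w=2d$, the fast Fourier transform evaluates $f$ in $\Theta(Ld\log d)$ operations $+$, $*$, $\Phi$, on $O(d)$ registers.
\end{example}

\subsubsection{Known upper bounds.}
A layer can be evaluated one neuron at a time, holding the old state and an accumulator for the new one.
The same holds for a tangent vector.
So forward mode with $(2m+2)d$ registers needs $\lceil d/m\rceil Lw$ calls.

Griewank~\cite{griewank92} shows that a chain of $L\le\binom{c+r}{r}$ steps can be reversed with $c$ stored states, advancing each step at most $r$ times and evaluating each adjoint step once.
For our network, either kind of step takes $w$ calls and $3d$ working registers, including the current $\lambda_t$.
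Taking $c=s-3$ and $r=k-1$ gives the following.

\begin{proposition}[\cite{griewank92}]\label{prop:upper}
If $s\ge4$, $k\ge1$ and $L\le\binom{s+k-4}{k-1}$, then some program with $sd$ registers and at most $kLw$ calls computes $\nabla f$.
\end{proposition}

\section{Deforming the semantics}\label{sec:deform}
The function $\Phi$ satisfies $\Phi(-z)=1-\Phi(z)$.
We show that, at nonconstant arguments, this is the only law of $\Phi$ on which a program can rely.

\subsubsection{Independence of the calls.}
Let $U\subseteq\CC^d$ be open and connected, and let $\Mer$ be its field of meromorphic functions.
In this section $\dif$ is the \emph{K\"ahler} differential of $\Mer$ over $\CC$.
It respects only algebraic relations: elements of $\Mer$ are algebraically dependent over $\CC$ exactly when their differentials are linearly dependent over $\Mer$.
A form $\alpha$ can be evaluated on a partial derivative $\partial=\partial/\partial x_l$, by $(g\,\dif h)(\partial)=g\,\partial h$.
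Its Lie derivative is $\mathcal L_\partial\alpha=\dif(\alpha(\partial))+(\dif\alpha)(\partial,-)$, and $\mathcal L_\partial(g\alpha)=(\partial g)\alpha+g\mathcal L_\partial\alpha$.

We use one published fact~\cite[Prop.~4]{rosenlicht}.
\begin{quote}
If $\gamma_1,\dots,\gamma_r\in\CC$ are linearly independent over $\QQ$, and $\sum_l\gamma_l\,\dif g_l/g_l=\dif h$ with $g_l\in\Mer^\times$ and $h\in\Mer$, then every $g_l$ is constant.
\end{quote}

\begin{lemma}[Independence]\label{lem:indep}
Let $q_1,\dots,q_m$ be holomorphic on $U$ and linearly independent over $\QQ$ modulo constants.
Let $z_1,\dots,z_n$ be holomorphic, nonconstant, and pairwise distinct up to sign.
Suppose that $-z_i^2/2-\sum_jr_{ij}q_j$ is constant for each $i$, where $r_{ij}\in\QQ$.
Put $p_j=\exp q_j$, $e_i=\Phi(z_i)$, $\varphi_i=\varphi(z_i)$, and
\[
 \omega_j\defeq\frac{\dif p_j}{p_j}-\dif q_j,\qquad
 \theta_i\defeq\dif e_i-\varphi_i\,\dif z_i .
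\]
Then $\dif x_1,\dots,\dif x_d,\omega_1,\dots,\omega_m,\theta_1,\dots,\theta_n$ are linearly independent over $\Mer$.
\end{lemma}
\begin{proof}
The $\omega_j$ and $\theta_i$ vanish on every partial derivative $\partial$.
So no $\dif x_l$ occurs in a linear relation.
Let $\Omega$ be the span of the $\omega_j$, and put $\omega^i=\sum_jr_{ij}\omega_j$.
A power of $\varphi_i$ is a constant times a Laurent monomial in the $p_j$, which gives $\dif\varphi_i=\varphi_i(\omega^i-z_i\,\dif z_i)$.
Hence
\[
 \dif\omega_j=0,\qquad \dif\theta_i=\varphi_i\,\dif z_i\wedge\omega^i,\qquad
 \mathcal L_\partial\omega_j=0,\qquad \mathcal L_\partial\theta_i\in\Omega .
\]

\emph{Step 1: the $\omega_j$ are independent.}
Otherwise take a shortest relation $\sum c_j\omega_j=0$, with one coefficient equal to $1$.
Applying $\mathcal L_\partial$ gives a shorter relation, which must be trivial, so all $c_j$ are constant.
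Write $c_j=\sum_l\gamma_ln_{lj}$, with $n_{lj}$ integers and the $\gamma_l$ independent over $\QQ$.
The quoted fact applies to $g_l=\prod_jp_j^{n_{lj}}$ and $h=\sum c_jq_j$.
So each $\sum_jn_{lj}q_j$ is constant, and all $n_{lj}$ vanish, a contradiction.

\emph{Step 2: reduction to one Gaussian factor.}
Suppose that the $\theta_i$ are dependent modulo $\Omega$.
As before, a normalized shortest relation
\begin{equation}\label{eqn:relation}
 \textstyle\sum_{i\in I}c_i\theta_i=\sum_jf_j\omega_j
\end{equation}
has nonzero constant coefficients $c_i$.
Applying $\dif$ gives $\sum_j\eta_j\wedge\omega_j=0$, where
\[
 \textstyle\eta_j\defeq\dif f_j-\sum_{i\in I}c_ir_{ij}\varphi_i\,\dif z_i .
\]
Wedging with all the $\omega_l$ for $l\ne j$ shows that $\eta_j\in\Omega$.
In particular $\eta_j$ vanishes on every $\partial$, so $\kappa_j\defeq f_j-\sum_ic_ir_{ij}e_i$ is constant.
Therefore $\eta_j=\sum_ic_ir_{ij}\theta_i$.
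This is another relation modulo $\Omega$, so by minimality $r_{ij}$ does not depend on $i\in I$.

Thus there is a nonconstant $\zeta$ with $z_i^2/2=\zeta+\delta_i$ for $i\in I$, where the $\delta_i$ are constants.
They are distinct, because the $z_i$ are distinct up to sign.
With $p=\exp(-\zeta)$, all the $\omega^i$ for $i\in I$ equal $\omega\defeq\dif p/p+\dif\zeta$, which is nonzero by Step~1.

\emph{Step 3: an algebraic solution of a differential equation.}
Put $\Psi=\sum c_ie_i$.
Now~\eqref{eqn:relation} reads $\sum c_i\theta_i=\Psi\omega+\sum\kappa_j\omega_j$, and $\sum\eta_j\wedge\omega_j=0$ reads $(\sum c_i\theta_i)\wedge\omega=0$.
So $\sum\kappa_j\omega_j=\kappa\omega$, and $\kappa$ is constant because $\omega$ has constant coefficients in the $\omega_j$.
Let $\rho=(\Psi+\kappa)/p$, and let $c_i'$ be the nonzero constant $c_i\varphi_i/p$.
Since $\dif z_i=\dif\zeta/z_i$, the relation $\sum c_i\theta_i=(\Psi+\kappa)\omega$ becomes
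\[
 \textstyle\dif\rho=\big(\rho+\sum_{i\in I}c_i'/z_i\big)\,\dif\zeta .
\]
So $\rho$ is algebraic over $\CC(\zeta)$, and its derivative in $\zeta$ satisfies $\rho'-\rho=\sum c_i'/z_i$.

\emph{Step 4: there is no such solution.}
Take a finite Galois extension of $\CC(\zeta)$ containing $\rho$ and the $z_i$ for $i\in I$.
Its group commutes with differentiation, and acts on each $z_i$ by a sign character.
These characters are distinct, since $(\zeta+\delta_i)/(\zeta+\delta_l)$ is not a square for $i\ne l$.
Fix $i\in I$ and project onto its character.
This sends $\rho$ to $Rz_i$ for some $R\in\CC(\zeta)$, and the equation becomes
\[
 2(\zeta+\delta_i)(R'-R)+R=c_i'\ne0 .
\]
A pole of $R$ away from $-\delta_i$ gives a pole of higher order on the left.
A pole of order $o$ at $-\delta_i$ survives on the left, with its leading coefficient multiplied by $1-2o\neq0$.
So $R$ is a polynomial, and it is nonzero.
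Then the left side has degree $\deg R+1$, a contradiction.\qed
\end{proof}

\subsubsection{Identities survive deformation.}
Linear independence of these forms lets us vary each value of $\Phi$ separately.

\begin{theorem}[Deformation]\label{thm:deform}
Let $v$ be a finite tuple of holomorphic functions on $U$.
Suppose that its components include the coordinates $x$, nonconstant functions $z_1,\dots,z_n$ that are pairwise distinct up to sign, and $e_i=\Phi(z_i)$.
For every $x^0$ in a dense open subset of $U$, there is a tuple $\tilde v(\xi)$, holomorphic for $\xi$ near $0\in\CC^n$, such that:
\begin{enumerate}
\item $\tilde v(0)=v(x^0)$ and $\tilde x(\xi)=x^0$;
\item every polynomial identity over $\CC$ satisfied by $v$ is satisfied by $\tilde v$;
\item every identity $p=\exp q$ between components of $v$ is satisfied by $\tilde v$;
\item $\tilde e_i=\Phi(\tilde z_i)+\xi_i$ for every $i$.
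\end{enumerate}
\end{theorem}
\begin{proof}
Add each $-z_i^2/2$ and its exponential to $v$.
Among the pairs of components with $p=\exp q$, choose $(q_j,p_j)$ so that the $q_j$ are a maximal family independent over $\QQ$ modulo constants.
Lemma~\ref{lem:indep} applies.

Let $W$ be the Zariski closure of $v(U)$.
It is irreducible, with function field $\CC(v)\subseteq\Mer$, and we view the components of $v$ as coordinates on $W$.
The forms of Lemma~\ref{lem:indep} are independent rational forms on $W$.
So they are regular and pointwise independent on a nonempty Zariski open set of smooth points.
The preimage of this set is open and dense in $U$. Let $x^0$ lie in it.

Consider the holomorphic functions $x_l-x^0_l$, \ $p_j\exp(-q_j)-1$ and $e_i-\Phi(z_i)$ on $W$.
They vanish at $v(x^0)$, and their differentials at that point are $\dif x_l$, $\omega_j$ and $\theta_i$.
So together they form a submersion, which has a local section through $v(x^0)$.
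Let $\tilde v(\xi)$ be the value of this section at $(0,0,\xi)$.
This gives 1, 2 and 4, and also 3 for the chosen pairs.

Any other pair satisfies $n_0q=c+\sum n_jq_j$ and $p^{n_0}=\exp(c)\prod p_j^{n_j}$, for integers $n_j$ with $n_0>0$ and a constant $c$.
After clearing denominators these are polynomial identities, so they hold for $\tilde v$.
Hence $(\tilde p\exp(-\tilde q))^{n_0}=1$, and $\tilde p=\exp\tilde q$ by continuity.\qed
\end{proof}

\subsubsection{Deforming a gradient program.}
To apply this we need to know that the neurons make different calls.

\begin{lemma}\label{lem:distinct}
The functions $z_\nu(x)$ are nonconstant and pairwise distinct up to sign.
\end{lemma}
\begin{proof}
For the first layer this holds because any two rows of $A_1$ are independent.
Suppose that it holds up to layer $t$.
Apply Lemma~\ref{lem:indep}, choosing the $q_j$ among the $-z_\nu^2/2$.
It shows that the $\dif x_l$ and the forms $\theta_\nu$ of these layers are independent.
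Writing $\theta_t$ for the vector of forms of layer $t$, we have
\[
 \dif u_t=J_t\,\dif u_{t-1}+V_t\,\diag(z_t)\,\theta_t .
\]
So $\theta_t$ does not occur in $\dif z_1,\dots,\dif z_t$, and its coefficient in $\dif z_{t+1}$ is the matrix $A_{t+1}V_t\,\diag(z_t)$.
Any two rows of this matrix are independent, so the claim holds up to layer $t+1$.\qed
\end{proof}

Fix an input $x^0$. For $\xi\in\CC^{Lw}$, the \emph{deformed network} is obtained by replacing $\Phi(z_\nu)$ with $\Phi(z_\nu)+\xi_\nu$ in~\eqref{eqn:network} and~\eqref{eqn:adjoint}.
We call $\xi_\nu$ the \emph{offset} of $\nu$.
This makes $u_t,z_t,D_t,J_t,\lambda_t$ into functions of $\xi$.

\begin{proposition}\label{prop:oracle}
Suppose that a program with $S$ registers and $T$ calls computes $\nabla f$ on a nonempty open set.
Then there are $x^0\in\CC^d$ and holomorphic maps $y_0(\xi),\dots,y_T(\xi)\in\CC^S$, for $\xi$ near $0$, with the following properties.
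\begin{enumerate}
\item No $z_\nu(\xi)$ vanishes, $y_0$ is constant, and $y_T(\xi)$ begins with $\lambda_0(\xi)$.
\item Each call $\tau$ is either \emph{idle} or \emph{queries} one neuron, independently of $\xi$.
\item If call $\tau$ is idle, then $y_\tau$ is a holomorphic function of $y_{\tau-1}$.
\item If it queries $\nu$, then both $y_\tau$ and $z_\nu$ are holomorphic functions of $(y_{\tau-1},\xi_\nu)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Extend the program to a small complex ball around a point of the open set.
It still computes $\nabla f$, and all its simple zeros stay simple.
Say that call $\tau$ queries $\nu$ if $a_\tau=\pm z_\nu$ identically, and that it is idle if there is no such $\nu$.
By Lemma~\ref{lem:distinct} the neuron is unique.

Let $v$ list the values in~\eqref{eqn:network} and~\eqref{eqn:adjoint}, the values $y_\tau$, $a_\tau$ and $\Phi(a_\tau)$, and all intermediate values of the elementary maps involved.
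Apply Theorem~\ref{thm:deform} to the $z_\nu$, together with one representative up to sign of each other nonconstant argument.
Choose $x^0$ with all $z_\nu(x^0)\ne0$, and set the offsets of the other arguments to zero.

The network components of $\tilde v$ are then those of the deformed network.
The statement that the output is $\lambda_0$ is a polynomial identity, so it persists.
So do the identities that relate each $a_\tau$ and $\Phi(a_\tau)$ to a representative or a constant.
Hence call $\tau$ now returns $\Phi(\tilde a_\tau)$ if it is idle, and $\Phi(\tilde a_\tau)\pm\xi_\nu$ if $\tilde a_\tau=\pm\tilde z_\nu$.

Simple roots and logarithms are locally unique.
So the equations involving $E_\tau$ and $G_\tau$ continue to hold, with this returned value in place of $\Phi(a_\tau)$.
By the implicit function theorem they determine $\tilde a_\tau$ and $\tilde y_\tau$ from $\tilde y_{\tau-1}$ and the queried offset, if there is one.\qed
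\end{proof}

\section{Memory and order in a gradient program}\label{sec:rank}
We now work with the deformed program of Proposition~\ref{prop:oracle}.
We write $\partial_v$ for the ordinary derivative in a direction $v\in\CC^{Lw}$, and $v_t$ for the part of $v$ in layer $t$.
The interval $(\sigma,\tau]$ consists of the calls $\sigma+1,\dots,\tau$.

\subsubsection{What must be remembered.}
Let $n_t(\sigma,\tau)$ be the number of distinct neurons of layer $t$ queried in $(\sigma,\tau]$.
For $1\le t<L$ put
\[
 \mu_t(\sigma)\defeq\max_{\tau\ge\sigma}\ \min\{d,\ w-n_t(\sigma,\tau),\ n_{t+1}(\sigma,\tau)\}.
\]
This measures how far the program, starting at time $\sigma$, gets into layer $t+1$ before it has finished layer $t$.

\begin{lemma}[Memory]\label{lem:memory}
We have $\sum_t\mu_t(\sigma)\le S$ for every $\sigma$, and $\sum_t\mu_t(0)=0$.
\end{lemma}
\begin{proof}
Write $\mu_t=\mu_t(\sigma)$, and let $\tau_t$ attain the maximum.
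Order the neurons of each layer by their first query after $\sigma$, putting those never queried last.
Let $Q_t$ be the last $d$ neurons of layer $t$.
Let $P_t\subseteq Q_t$ be the last $\mu_t$, with $P_L$ empty.
No neuron of $P_t$ is queried in $(\sigma,\tau_t]$.

We take derivatives at $\xi=0$.
Given vectors $\alpha_t\in\CC^w$ supported on $P_t$, define $\beta_t$ supported on $Q_t$, and then $v$, by
\[
 \beta_1=0,\qquad V_t\beta_t=-J_tV_{t-1}\alpha_{t-1}\ \ (t>1),\qquad \diag(z_t)\,v_t=\alpha_t+\beta_t .
\]
These equations have a unique solution, linear in $\alpha$.
Since $\partial_vu_t=J_t\,\partial_vu_{t-1}+V_t\,\diag(z_t)v_t$, induction gives $\partial_vu_t=V_t\alpha_t$.
We show that $\partial_vy_\sigma=0$ implies $\alpha=0$.
Both claims follow, as $y_\sigma$ has $S$ coordinates and $y_0$ is constant.

So let $\partial_vy_\sigma=0$.
Let $\tau$ be the first call after $\sigma$ that queries a neuron in the support of $v$, with $\tau=\infty$ if there is none.
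By Proposition~\ref{prop:oracle}, every neuron $\nu$ queried strictly between $\sigma$ and $\tau$ has $\partial_vz_\nu=0$.
If $\tau_t<\tau$, this includes $\mu_t$ neurons of layer $t+1$, so $\mu_t$ coordinates of $A_{t+1}V_t\alpha_t$ vanish.
By general position,
\begin{equation}\label{eqn:alpha}
 \tau_t<\tau\quad\text{implies}\quad\alpha_t=0 .
\end{equation}

Suppose that $\tau$ is finite and queries $\nu$ in layer $t$.
Then $\nu\in Q_t$, so at least $w-d\ge d$ other neurons of layer $t$ were queried between $\sigma$ and $\tau$.
The corresponding rows of $A_t$ span, so $\partial_vu_{t-1}=0$, and hence $\beta_t=0$.
Therefore $\nu\in P_t$ and $\alpha_t\ne0$.
But $\nu\in P_t$ forces $\tau_t<\tau$, contradicting~\eqref{eqn:alpha}.
So $\tau=\infty$, and~\eqref{eqn:alpha} gives $\alpha=0$.\qed
\end{proof}

The next lemma says that skipping a layer costs as much as a whole checkpoint.

\begin{lemma}\label{lem:checkpoint}
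Fix $\sigma\le\tau$, and write $n_l=n_l(\sigma,\tau)$ and $\mu_l=\mu_l(\sigma)$.
\begin{enumerate}
\item If $\mu_l=0$ and $n_{l+1}>0$, then $n_l=w$.
\item If $t<t'$, $n_t=0$ and $n_{t'}=w$, then $\sum_{t\le l<t'}\mu_l\ge d$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first part is immediate from the definition.
For the second we may assume that $\mu_l<d$ for all $t\le l<t'$.
Then $n_{l+1}-n_l\le\min\{w-n_l,n_{l+1}\}\le\mu_l$, and summing gives $\sum\mu_l\ge w$.\qed
\end{proof}

\subsubsection{Blocks of layers.}
Put $B=d^2$.
The \emph{block with base $t$} consists of the layers $t+1,\dots,t+B$.
Its Jacobian is $K_t\defeq J_{t+B}\cdots J_{t+1}$.
The offsets of a block can move its Jacobian in every direction.

\begin{lemma}\label{lem:onto}
For $\xi$ in a dense open set, every $J_t$ is invertible, and the derivative of every $K_t$ with respect to the offsets of its block is onto $\CC^{d\times d}$.
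\end{lemma}
\begin{proof}
The map from offsets to the diagonal entries of the $D_t$ has a unitriangular derivative, both for the whole network and within a block.
So we may treat those entries as free variables.
The polynomial $\det J_t$ equals $1$ at $D_t=0$.
A polynomial map with Zariski dense image is a submersion on a nonempty Zariski open set.
So it remains to show that $K_t$ has Zariski dense image.

Let $X_j$ be the Zariski closure in $\GL_d(\CC)$ of the invertible products $J_{t+j}\cdots J_{t+1}$.
The $X_j$ are irreducible and increasing, with $X_0=\{\Id\}$.
We claim that $X_j=X_{j+1}$ implies $X_j=\GL_d$.
The dimensions then increase strictly until they reach $d^2$, so $X_B=\GL_d$.

Let $\mathbf a_i\tr$ be the rows of $A_{t+j+1}$, and $\mathbf v_i$ the columns of $V_{t+j+1}$.
If $X_j=X_{j+1}$, then the closed group $\{g:gX_j=X_j\}$ contains every invertible $\Id+c\,\mathbf v_i\mathbf a_i\tr$.
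So its Lie algebra $\mathfrak g$ contains every $\mathbf v_i\mathbf a_i\tr$.
All the numbers $\mathbf a_i\tr\mathbf v_l$ are nonzero.
Hence we may choose a basis in which $\mathbf v_1\mathbf a_1\tr$ is a nonzero multiple of the matrix unit $\mathbf e_{11}$.
In this basis every $\mathbf a_i$ and every $\mathbf v_i$ has nonzero first coordinate.

Now $\mathfrak g$ is closed under projection to the eigenspaces of $[\mathbf e_{11},-]$.
So it contains the off-diagonal part of the first row of each $\mathbf v_i\mathbf a_i\tr$, and likewise of the first column.
Since the $\mathbf a_i$ span and the $\mathbf v_i$ span, $\mathfrak g$ contains all $\mathbf e_{1l}$ and $\mathbf e_{l1}$.
These generate the Lie algebra of all matrices.
So the group is $\GL_d$, and so is $X_j$.\qed
\end{proof}

\subsubsection{The order of work.}
Divide the calls into consecutive intervals, called \emph{segments}.
Their endpoints, including $0$ and $T$, are the \emph{cuts}.
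A segment \emph{visits} a block if it queries a neuron of that block.
The following lemma is where we exclude forward mode.

\begin{lemma}[Reversal]\label{lem:reverse}
Let $t_1<\dots<t_M\le L-2B$ be the bases of disjoint blocks.
Suppose that each of these blocks has at most $k$ visits, that no segment visits two of them, and that $kS+d<\lfloor d^2/4\rfloor$.
Then one can choose a visit to each block so that the chosen visits occur in the order $t_M,\dots,t_1$.
\end{lemma}
\begin{proof}
Let $t$ be one of the bases.
Let $Z_t$ be the space of directions supported on its block, and write $\lambda=\lambda_{t+B}$.
We attach some linear maps on $Z_t$ to the block, all holomorphic in $\xi$.
\begin{itemize}
\item $C_0:Z_t\to\CC^d$ is the derivative of $u_{t+B}$.
\item For a visit $I=(\sigma,\tau]$, the state $y_\tau$ is a function of $y_\sigma$ and the offsets queried in $I$.
We let $C_I:Z_t\to\CC^S$ be the partial derivative of this function in the offsets of the block, with $y_\sigma$ held fixed.
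\item $\Gamma:\CC^d\otimes\CC^d\to Z_t^*$ is given by $\Gamma(\ell\otimes\eta)(v)=\ell\tr(\partial_vK_t)\eta$.
\end{itemize}
For a cut $\tau$, let $R_t(\tau)\subseteq Z_t^*$ be spanned by the rows of $C_0$ and of the $C_I$ for visits ending by time $\tau$.
Its dimension is at most $kS+d$.
Let $Y_t(\tau)\subseteq Z_t$ be the common kernel of these rows, and put
\[
 H_t(\tau)\defeq\{\eta\in\CC^d:\Gamma(\lambda\otimes\eta)\in R_t(\tau)\}.
\]
Thus $H_t(\tau)$ is the projection to $\eta$ of the solutions $(\eta,c)$ of the linear system
\begin{equation}\label{eqn:system}
 \textstyle\Gamma(\lambda\otimes\eta)=c_0C_0+\sum_Ic_IC_I ,
\end{equation}
in which the $c$'s are row vectors.
We work at a point $\xi^0$ where Lemma~\ref{lem:onto} holds and each of these finitely many systems has maximal rank.
There $\Gamma$ is injective and $\lambda\ne0$.
Moreover every solution of~\eqref{eqn:system} at $\xi^0$ extends to a holomorphic solution nearby.

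\emph{Step 1: critical times.}
Let $v\in Y_t(\tau)$.
By induction over the segments, $\partial_vy_\sigma=0$ at every cut $\sigma\le\tau$.
Also $\partial_v\lambda=0$, because $\lambda$ is a function of $u_{t+B}$ and of later offsets.
Since $\lambda_t=K_t\tr\lambda$, we get $\Gamma(\lambda\otimes\eta)(v)=\eta\tr\partial_v\lambda_t$.
Therefore
\begin{equation}\label{eqn:rank}
 \dim\{\partial_v\lambda_t:v\in Y_t(\tau)\}=d-\dim H_t(\tau).
\end{equation}
For $v\in Y_t(T)$ we have $\partial_v\lambda_0=0$, as $\lambda_0$ is part of $y_T$.
The matrices $J_1,\dots,J_t$ are invertible and do not depend on the block, so $\partial_v\lambda_t=0$.
Hence $H_t(T)=\CC^d$.
Let $\tau(t)$ be the first cut $\tau$ with $\dim H_t(\tau)\ge d/2$.

\emph{Step 2: a rank bound.}
We claim the following.
\begin{quote}
Let $Y$ be a space of directions supported on layers beyond $t+B$.
Suppose that $\partial_gC_I=0$ for all $g\in Y$ and all visits $I$ ending by time $\tau(t)$.
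Then $\Lambda\defeq\{\partial_g\lambda:g\in Y\}$ has dimension at most $d/2$.
\end{quote}
Take $\eta\in H_t(\tau(t))$, extend it to a local solution of~\eqref{eqn:system}, and differentiate along $g\in Y$.
The maps $\Gamma$ and $C_0$ do not depend on layers beyond $t+B$, so
\[
 \Gamma(\partial_g\lambda\otimes\eta+\lambda\otimes\partial_g\eta)\in R_t(\tau(t)).
\]
Hence the image of $\Gamma^{-1}R_t(\tau(t))$ in $(\CC^d/\CC\lambda)\otimes\CC^d$ contains the image of $\Lambda\otimes H_t(\tau(t))$.
If $\dim\Lambda>d/2$, this gives $kS+d\ge\lfloor d/2\rfloor\lceil d/2\rceil=\lfloor d^2/4\rfloor$, contrary to our assumption.

\emph{Step 3: critical times are positive.}
If $\tau(t)=0$, there are no visits to consider, and the claim applies to all directions supported beyond layer $t+B$.
These directions vary the later $D_l$ freely.
So by Lemma~\ref{lem:onto} they can move $K_{t+B}$ arbitrarily while fixing $\lambda_{t+2B}\neq0$.
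As $\lambda=K_{t+B}\tr\lambda_{t+2B}$, we get $\Lambda=\CC^d$, a contradiction.
So $\tau(t)$ is the end of a visit to the block, and we choose that visit.

\emph{Step 4: critical times decrease.}
Let $t<t'$ be two of the bases.
Their chosen visits are different segments.
Suppose that $\tau(t)<\tau(t')$.
Let $\sigma\ge\tau(t)$ be the cut just before $\tau(t')$, and put $Y=Y_{t'}(\sigma)$.

A direction $g\in Y$ fixes the state at every cut up to $\sigma$, to first order.
No visit to block $t$ queries block $t'$.
So $\partial_gC_I=0$ for all visits $I$ to block $t$ ending by time $\tau(t)$, and the claim applies.
On the other hand, by~\eqref{eqn:rank} the vectors $\partial_g\lambda_{t'}$ fill a space of dimension greater than $d/2$.
We obtain $\lambda$ from $\lambda_{t'}$ by an invertible matrix that does not depend on block $t'$.
So $\dim\Lambda>d/2$, a contradiction.\qed
\end{proof}

\section{The binomial lower bound}\label{sec:bound}
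This section has three parts.
We first bound the length of an abstract reversal schedule.
We then find such a schedule inside any gradient program.
Finally we draw two consequences.

\subsubsection{Schedules as words.}
Call a word over $\{1,\dots,M\}$ \emph{linked} if every occurrence of a letter $i\ge2$ has an earlier occurrence of $i-1$.
We join it to the latest such occurrence by a \emph{link of type $i$}.
A \emph{gap} is the place between two consecutive positions.

\begin{lemma}\label{lem:words}
Suppose that a linked word has $M,M-1,\dots,1$ as a subsequence, that each letter occurs at most $k$ times, and that each gap is crossed by links of at most $s$ types.
Then $M\le\binom{s+k-1}{k-1}$.
\end{lemma}
\begin{proof}
Let $o_M<\dots<o_1$ be the positions of the subsequence.
Following links back from $o_i$ gives a path, which meets each letter $l\le i$ at a position $\pi_i(l)$.
For $i>j$ we have $\pi_i(j)<o_i<o_j=\pi_j(j)$.
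Following links is monotone, so $\pi_i(l)\le\pi_j(l)$ for all $l\le j$.

For a nonempty set $X$ of letters, its \emph{forest} consists of the paths $\pi_i$ for $i\in X$, restricted to letters $\ge\min X$.
Suppose that the forest uses at most $k$ positions for each letter in $X$, and crosses each gap with at most $s$ types.
We prove that $|X|\le\binom{s+k-1}{k-1}$, for all $s\ge0$ and $k\ge1$, by induction on $|X|$.

This is clear if $|X|=1$.
Otherwise $s\ge1$ and $k\ge2$.
Let $m=\min X$, and let $X'$ consist of those $i\in X$ for which $\pi_i(m)$ is earliest.
By monotonicity $X'$ is a set of largest elements of $X$, and $m\notin X'$.

The paths of $X'$ pass through every letter of $X\setminus X'$.
They share no position with the forest of $X\setminus X'$, because paths that meet agree from there back to $m$.
So the hypothesis holds for $X\setminus X'$ with $k-1$ in place of $k$.

Let $m'=\min X'$.
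The forest of $X'$ lies between the positions $\pi_{m'}(m)$ and $o_{m'}$, and its links have types greater than $m'$.
Every gap in this range is also crossed by a link of $\pi_{m'}$ with type in $(m,m']$.
So the hypothesis holds for $X'$ with $s-1$ in place of $s$.
Hence $|X|\le\binom{s+k-2}{k-2}+\binom{s+k-2}{k-1}=\binom{s+k-1}{k-1}$.\qed
\end{proof}

\subsubsection{Extracting a schedule.}
We can now state and prove the main result.

\begin{theorem}[Binomial lower bound]\label{thm:main}
Let $f$ be the network~\eqref{eqn:network}, with $w\ge2d$ and weights in general position.
Let $k\ge1$ and $S\ge d$ be integers with $9kS\le d^2$, and put $s=\lfloor S/d\rfloor$.
Suppose that an algorithm with $S$ registers and $kLw$ calls, in the sense of \S\ref{sec:model}, computes $\nabla f$ on a nonempty open set.
Then
\[
 L\ \le\ 40\,k^4d^2S\binom{s+k-1}{k-1}\ \le\ d^7\binom{s+k-1}{k-1}.
\]
\end{theorem}
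\begin{proof}
The hypotheses give $k\le d/9$ and $d\ge9$.
So $40k^4d^2S\le d^7$, and $kS+d\le2d^2/9<\lfloor d^2/4\rfloor$.
We may assume that $L\ge8B(k+1)$, since otherwise the bound is immediate.
By Lemma~\ref{lem:baire} and Proposition~\ref{prop:oracle} we obtain a deformed program with $T\le kLw$ calls.
Divide them into segments of length
\[
 \Delta\defeq4k(k+1)BSw ,
\]
the last one possibly shorter.

\emph{Step 1: good bases.}
Call $t\in\{1,\dots,L-2B\}$ \emph{good} if layer $t$ receives fewer than $(k+1)w$ queries in total, and $\mu_l(\sigma)=0$ for all cuts $\sigma$ and all $t\le l<t+B$.

At least $L/(k+1)$ layers satisfy the first condition.
There are at most $T/\Delta$ cuts other than $0$ and $T$, and at those two every $\mu_l$ vanishes.
By Lemma~\ref{lem:memory}, each cut has at most $S$ nonzero $\mu_l$, and each of these spoils at most $B$ bases.
So the second condition excludes at most $BST/\Delta\le L/(4(k+1))$ bases.
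The restriction $t\le L-2B$ excludes at most $2B\le L/(4(k+1))$ more.
Hence at least $L/(2(k+1))$ bases are good.

\emph{Step 2: separating the blocks.}
By repeated use of Lemma~\ref{lem:checkpoint}(1), a segment that visits a block with good base $t$ queries all $w$ neurons of layer $t$.
So such a block has at most $k$ visits, and a segment visits at most $\Delta/w$ such blocks.

Choose good bases greedily.
After each choice, discard the bases whose blocks overlap the chosen block or share a visit with it.
Each round removes at most $k\Delta/w+2B\le5k^2(k+1)BS$ bases.
We obtain good bases $t_1<\dots<t_M$ that satisfy the hypotheses of Lemma~\ref{lem:reverse}, with
\begin{equation}\label{eqn:many}
 M\ \ge\ \frac{L}{10k^2(k+1)^2BS}\ \ge\ \frac{L}{40k^4d^2S}.
\end{equation}

\emph{Step 3: the word.}
Go through the segments in order, and write the letter $i$ for each visit to the block with base $t_i$.
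Each letter occurs at most $k$ times.
By Lemma~\ref{lem:reverse}, the word has $M,\dots,1$ as a subsequence.

Suppose that $\sigma<\tau$ are cuts, and that $(\sigma,\tau]$ contains an occurrence of $i\ge2$ but none of $i-1$.
Then $n_{t_i}(\sigma,\tau)=w$ and $n_{t_{i-1}+1}(\sigma,\tau)=0$.
So Lemma~\ref{lem:checkpoint}(2) gives
\begin{equation}\label{eqn:pebble}
 \textstyle\sum_{t_{i-1}<l<t_i}\mu_l(\sigma)\ge d .
\end{equation}
By Lemma~\ref{lem:memory} this is impossible for $\sigma=0$, so the word is linked.

Now take a gap of the word, and a cut $\sigma$ that lies in it.
If a link of type $i$ crosses the gap, then~\eqref{eqn:pebble} holds.
The ranges of $l$ are disjoint for different $i$, so by Lemma~\ref{lem:memory} at most $\lfloor S/d\rfloor=s$ types cross the gap.
Lemma~\ref{lem:words} gives $M\le\binom{s+k-1}{k-1}$, and~\eqref{eqn:many} completes the proof.\qed
\end{proof}

For $s\ge4$, the binomial coefficient here is at most $k^3$ times the one in Proposition~\ref{prop:upper}.
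So when $9kS\le d^2$, no algorithm in the model reaches more than $d^{10}$ times the depth that checkpointing reaches with the same resources.

\subsubsection{Two consequences.}
The first consequence compares the gradient with the \emph{total} number of operations of the original program, arithmetic included.

\begin{corollary}[Constant memory overhead]\label{cor:poly}
For every integer $s\ge1$ there is an infinite family of networks with Hilbert weights with the following properties.
Each is evaluated in $N$ operations $+$, $*$, $\Phi$ on $O(d)$ registers, where the constant does not depend on $s$.
Every algorithm in the sense of \S\ref{sec:model} that computes its gradient on a nonempty open set with $sd$ registers needs at least $N^{1+1/(s+9)}$ calls.
\end{corollary}
\begin{proof}
For large $k$, take Example~\ref{ex:hilbert} with $d=9sk$ and $w=2d$.
Put $S=sd$ and $L=40k^4d^2S\binom{s+k-1}{k-1}+1$.
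For fixed $s$ we have $L=\Theta(k^{s+7})$, so $N=\Theta(k^{s+8}\log k)$.
By Theorem~\ref{thm:main} the gradient needs more than $kLw=\Theta(k^{s+9})$ calls.
Finally, $(s+8)\big(1+\frac1{s+9}\big)<s+9$.\qed
\end{proof}

Checkpointing with fast convolution takes $O(N^{1+1/(s-c)})$ operations for fixed $s>c$, where $c$ is an absolute constant.
So for these networks the optimal exponent is $1+1/(s+O(1))$.

The second consequence concerns the balanced point of the trade-off.
By Proposition~\ref{prop:upper}, it suffices to take $s=k=\frac12\log_2L+O(\log\log L)$.
When $d=L^{o(1)}$, the following shows that the leading term of $s+k$ cannot be improved.

\begin{corollary}[Logarithmic overheads]\label{cor:log}
Let $w\ge2d$ and $d\ge9\log_2^2L$, with weights in general position.
Let $s,k\ge1$ be integers.
If an algorithm with $sd$ registers and $kLw$ calls computes $\nabla f$ on a nonempty open set, then $s+k\ge\log_2L-7\log_2d$.
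\end{corollary}
\begin{proof}
We may assume that $s+k<\log_2L$.
Then $9ks\le d$, and Theorem~\ref{thm:main} gives $L\le d^72^{s+k}$.\qed
\end{proof}

\section{Discussion and future work}
\subsubsection{Summary.}
A program over the elementary functions and $\Phi$ that differentiates a GELU network also differentiates its deformations (\S\ref{sec:deform}).
Unless it has roughly the resources of forward mode, it must therefore visit the network in reverse, and pay $d$ registers for each place from which it resumes (\S\ref{sec:rank}).
The binomial law for schedules then applies to it, up to a polynomial factor in $d$ (\S\ref{sec:bound}).
In the correctness proof of~\cite{hsv}, the choice of smooth basic operations is immaterial.
For the cost of differentiation, the identities between those operations turn out to be central.

\subsubsection{Scope of the result.}
\paragraph{Gradients for training.}
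We treated the weights as constants.
Suppose instead that they are read-only inputs, and that an algorithm returns $\nabla_xf$ among its outputs, as it does when $x$ is a trainable embedding.
Fixing the weights in general position gives an algorithm of our kind.
If its outputs are write-only, $d$ extra registers collect $\nabla_xf$, and Theorem~\ref{thm:main} applies with $S+d$ in place of $S$.

\paragraph{Exact arithmetic.}
The proof uses exact identities on an open set.
It makes no claim about approximate gradients, or about floating point programs that replace $\Phi$ by a rational approximation.
It also excludes operations that solve a whole system of equations in $\Phi$ at once, since these could invert a layer locally.
A quantitative version of Theorem~\ref{thm:deform} would be a first step towards finite precision.

\paragraph{Other basic operations.}
Sections~\ref{sec:rank} and~\ref{sec:bound} use the transcendence of $\Phi$ only through Proposition~\ref{prop:oracle}.
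The analogue of Theorem~\ref{thm:deform} fails for the sigmoid, because $\varsigma(a+b)$ is a rational function of $\varsigma(a)$ and $\varsigma(b)$.
We leave open whether the binomial bound holds for wide residual sigmoid networks when exponentials and logarithms are counted.

\paragraph{The polynomial factor.}
The factor $40k^4d^2S$ comes from grouping layers into blocks and separating their visits.
We have not optimized it, and it makes the theorem informative only for very deep networks.

\begin{thebibliography}{99}

\bibitem{abelson}
Abelson, H.: Lower bounds on information transfer in distributed computations. J. ACM 27(2) (1980)

\bibitem{abrahamson}
Abrahamson, K.: Time-space tradeoffs for algebraic problems on general sequential machines. J. Comput. Syst. Sci. 43(2) (1991)

\bibitem{alwen}
Alwen, J., Serbinenko, V.: High parallel complexity graphs and memory-hard functions. In: Proc. STOC (2015)

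\bibitem{ax}
Ax, J.: On Schanuel's conjectures. Ann. of Math. 93(2) (1971)

\bibitem{baur-strassen}
Baur, W., Strassen, V.: The complexity of partial derivatives. Theoret. Comput. Sci. 22(3) (1983)

\bibitem{bcfn}
Bl\'azquez-Sanz, D., Casale, G., Freitag, J., Nagloo, J.: A differential approach to Ax--Schanuel, I. Preprint (2021)

\bibitem{borodin-cook}
Borodin, A., Cook, S.: A time-space tradeoff for sorting on a general sequential model of computation. SIAM J. Comput. 11(2) (1982)

\bibitem{tellegen}
Bostan, A., Lecerf, G., Schost, \'E.: Tellegen's principle into practice. In: Proc. ISSAC (2003)

\bibitem{brunel}
Brunel, A., Mazza, D., Pagani, M.: Backpropagation in the simply typed lambda-calculus with linear negation. In: Proc. POPL (2020). arXiv:1909.13768

\bibitem{chen}
Chen, T., Xu, B., Zhang, C., Guestrin, C.: Training deep nets with sublinear memory cost. arXiv:1604.06174 (2016)

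\bibitem{cook-mertz}
Cook, J., Mertz, I.: Tree evaluation is in space $O(\log n\cdot\log\log n)$. In: Proc. STOC (2024)

\bibitem{dwork}
Dwork, C., Naor, M., Wee, H.: Pebbling and proofs of work. In: Proc. CRYPTO (2005)

\bibitem{giorgi}
Giorgi, P., Grenet, B., Roche, D.S.: Generic reductions for in-place polynomial multiplication. In: Proc. ISSAC (2019). arXiv:1902.02967

\bibitem{revnet}
Gomez, A.N., Ren, M., Urtasun, R., Grosse, R.B.: The reversible residual network: backpropagation without storing activations. In: Proc. NIPS (2017)

\bibitem{griewank92}
Griewank, A.: Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation. Optim. Methods Softw. 1(1) (1992)

\bibitem{revolve}
Griewank, A., Walther, A.: Algorithm 799: revolve. ACM Trans. Math. Softw. 26(1) (2000)

\bibitem{grimm}
Grimm, J., Pottier, L., Rostaing-Schmidt, N.: Optimal time and minimum space-time product for reversing a certain class of programs. In: Computational Differentiation: Techniques, Applications, and Tools. SIAM (1996)

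\bibitem{gruslys}
Gruslys, A., Munos, R., Danihelka, I., Lanctot, M., Graves, A.: Memory-efficient backpropagation through time. In: Proc. NIPS (2016)

\bibitem{gelu}
Hendrycks, D., Gimpel, K.: Gaussian error linear units (GELUs). arXiv:1606.08415 (2016)

\bibitem{hsv}
Huot, M., Staton, S., V\'ak\'ar, M.: Correctness of automatic differentiation via diffeologies and categorical gluing. In: Proc. FoSSaCS (2020). arXiv:2001.02209

\bibitem{kaltofen}
Kaltofen, E.: Challenges of symbolic computation: my favorite open problems. J. Symbolic Comput. 29, 891--919 (2000)

\bibitem{rosenlicht}
Rosenlicht, M.: On Liouville's theory of elementary functions. Pacific J. Math. 65(2) (1976)

\bibitem{singer}
Singer, M.F., Saunders, B.D., Caviness, B.F.: An extension of Liouville's theorem on integration in finite terms. SIAM J. Comput. 14(4) (1985)

\bibitem{siskind}
Siskind, J.M., Pearlmutter, B.A.: Divide-and-conquer checkpointing for arbitrary programs with no user annotation. Optim. Methods Softw. 33 (2018). arXiv:1708.06799

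\bibitem{smeding}
Smeding, T.J., V\'ak\'ar, M.: Efficient CHAD. In: Proc. POPL (2024). arXiv:2307.05738

\end{thebibliography}
\end{document}
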